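# When is Q\* a function of the joint belief? A dichotomy for passive Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

The $Q_{\mathrm{BG}}$-value function is a Lipschitz function of the joint belief. We ask when the optimal Dec-POMDP value function $Q^*$ can be approximated by such functions, uniformly in the horizon. We treat passive Dec-POMDPs, in which actions affect only the reward. We assume a positive invertible transition matrix, and that each agent has at least two actions and at least as many observations as there are states. For almost every observation function, the answer is all or nothing. If the stationary joint belief determines the entire joint history, then for almost every reward function a Lipschitz constant independent of the horizon suffices for any given mean error. Otherwise, for a set of reward functions of positive measure, the constant must grow exponentially with the horizon. An explicit entropy inequality forces the second case. For sufficiently fast mixing, the reverse inequality generically gives the first.

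**Keywords:** Dec-POMDPs, joint beliefs, value functions, hidden Markov models, entropy.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP) [3], several agents pursue a common reward while each sees only its own observations. Pooling their information gives a distribution over states, the *joint belief*. Its dimension does not grow with time, which makes it an attractive argument for a value function.

Oliehoek, Vlassis and Spaan [17] showed that $Q_{\mathrm{BG}}$, the optimal value under one-step delayed communication, is a piecewise linear and convex function of the joint belief at each finite horizon. They also showed that such functions approximate it arbitrarily well at infinite horizon. They closed by arguing that $Q^*$, the optimal value without communication, is generally not a function of the joint belief. Later work uses distributions over states and joint histories instead [6, 16], and shows that state-based critics can be biased [14]. These results do not say for which dynamics the joint belief is enough.

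This report takes up that question. Read literally, it has an unhelpful answer: with positive invertible transitions, different histories generically have different joint beliefs, so any function of the history is a function of the belief. But such a function may be extremely steep. We therefore ask how steep a function of the joint belief must be in order to approximate $Q^*$.

We answer this for the passive Dec-POMDPs of Definition 2.1, for almost every observation function. The required Lipschitz constant is bounded in the horizon, for almost every reward, **if and only if the stationary joint belief determines the whole joint history**. So the joint belief serves $Q^*$ only when it discards nothing. By contrast, it serves $Q_{\mathrm{BG}}$ however much it discards. For example, let two agents listen, with generic and sufficiently weak binary signals, to a tiger that changes doors with probability $\varrho<1/2$. The constant is then bounded if $\varrho>3/8$, and can be exponential if $\varrho<3/8$.

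The proof has two main ingredients, both new to our knowledge. First, for almost every reward, *exactly* optimal policies of a passive problem forget old observations exponentially fast. The nearest result we know is the near-optimality of finite windows for one agent [13]. Second, a joint belief that loses any information generically fails to determine some agent's private belief.

The information lost by a belief is the ambiguity rate of Jurgens and Crutchfield [12], which is complementary to the projection entropy of Feng and Hu [9]. Our explicit criterion for it adapts the transversality method [8], which has been applied to two-state filters (see [2], and [1] for singularity of the belief distribution).

Section 2 gives the model. Section 3 treats finite horizons and proves the forgetting property. Section 4 studies what the joint belief retains of an infinite history. Section 5 proves the dichotomy for $Q^*$.

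## 2 Model and definitions

There are $m\ge2$ agents, states $\mathcal S=\{1,\dots,d\}$ with $d\geq 2$, and finite sets $\mathcal A=\times_i\mathcal A_i$ and $\mathcal O=\times_i\mathcal O_i$ of joint actions and observations. We write $T$, $O$ and $R$ for the transition, observation and reward functions, and $b^0$ for the initial belief. The horizon $h$ is finite with discount $0<\gamma\le1$, or infinite with $0<\gamma<1$.

A policy maps an agent's observation histories to actions. For an optimal joint policy $\pi^*$ and a joint history $\vec\theta^t$ with joint belief $b^t$,

$$Q^*(\vec\theta^t,\mathbf a)=R(b^t,\mathbf a)+\gamma\sum_{\mathbf o}P(\mathbf o\mid b^t,\mathbf a)\,Q^*(\vec\theta^{t+1},\pi^*(\vec\theta^{t+1})),$$

where the sum is absent at $t=h-1$.

**Definition 2.1** A Dec-POMDP is *passive* if $T$ and $O$ do not depend on the joint action. For passive problems we always assume that:

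- $T$ is an invertible matrix with positive entries, and $O(\mathbf o\mid s)>0$;
- $|\mathcal O_i|\ge d$ and $|\mathcal A_i|\ge2$ for every agent $i$.

A state that the agents cannot affect is common in models of sensor networks [15]. Outside Section 3.1 and one closing remark, all problems are passive. A joint policy is then optimal exactly when it maximizes the expected reward of each stage, and

$$Q^*(\vec\theta^t,\mathbf a)=R(b^t,\mathbf a)+\sum_{1\le k<h-t}\gamma^kG_k,\qquad G_k=E\big[R(s^{t+k},\pi^*(\vec\theta^{t+k}))\mid\vec\theta^t\big].\tag{2.1}$$

We fix $T$ and $b^0$. Statements about *almost every* $O$ hold for Lebesgue measure on each of two families: all positive observation functions, and the conditionally independent ones $O=\prod_iO_i$. In both, $O_i$ denotes the marginal of agent $i$.

**Definition 2.2** The *steepness* $L_h(\varepsilon)$ is the infimum of the numbers $L$ with the following property. For every $t<h$ there is a function $F_t(b,\mathbf a)$, $L$-Lipschitz in $b$ for the $\ell_1$-norm, such that

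$$E\max_{\mathbf a}\big|Q^*(\vec\theta^t,\mathbf a)-F_t(b^t,\mathbf a)\big|\le\varepsilon .$$

For comparison, the vectors that represent $Q_{\mathrm{BG}}$ are expected returns. Its Lipschitz constant is therefore at most $\|R\|_\infty\sum_{t<h}\gamma^t$.

We describe a positive belief by its log-odds $\xi_s=\log(b(s)/b(d))$, $s<d$. On $\mathbb R^{d-1}$ we use the norm $\|\xi\|=\max_{s\le d}\xi_s-\min_{s\le d}\xi_s$, with $\xi_d=0$. The belief update is

$$f_{\mathbf o}(\xi)=\varphi(\xi)+\ell(\mathbf o),\qquad \ell(\mathbf o)_s=\log\frac{O(\mathbf o\mid s)}{O(\mathbf o\mid d)},$$

where $\varphi$ represents $b\mapsto bT$. The *private belief* $b_i^t$ conditions only on the observations of agent $i$. Its update is $\varphi+\ell_i(o_i)$, with $\ell_i$ defined from $O_i$.

The map $\varphi$ is an analytic diffeomorphism onto a bounded open set. By Birkhoff's theorem [4] it is a contraction with constant

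$$\tau=\tanh\Big(\tfrac14\log\max_{s,s',r,r'}\frac{T(s,r)T(s',r')}{T(s,r')T(s',r)}\Big)\in(0,1).$$

Let $D$ be a closed ball about $0$ containing the images of all $f_{\mathbf o}$. There is $B\ge1$ such that $\|\varphi(\xi)-\varphi(\xi')\|\ge\|\xi-\xi'\|/B$ on $D$.

Put $c_0=\min T\cdot\min O$ and $\lambda=1-c_0$. We use three consequences of positivity.

- **(P1)** From any belief, each joint observation has probability at least $c_0$, and each entry of the updated belief is at least $c_0$.
- **(P2)** The laws of $(s^k,\mathbf o^k)_{k\ge1}$ from any two initial beliefs have density ratio at most $1/\min T$.
- **(P3)** Beliefs computed from two priors and the same $t$ observations are within $C\tau^t$ of each other. This holds for joint and for private beliefs.

Constants $C$ may change from line to line. They never depend on the stage, the horizon, the policy or the length of a history.

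## 3 Finite horizon

### 3.1 Q\* is generically a function of the joint belief

**Lemma 3.1** *Consider a Dec-POMDP, not necessarily passive, with positive invertible transition matrices and all $|\mathcal O_i|\ge2$. For almost every $O$, distinct joint action-observation histories of equal length have distinct joint beliefs. For almost every passive $O$, the same holds for joint observation histories. In both cases $Q^*$ is a function of the joint belief at every stage.*

**Proof** Belief updates are injective, so we may delete a common final segment of the two histories. They then end in different pairs $(\mathbf a,\mathbf o)$ and $(\mathbf a',\mathbf o')$. The difference of their log-odds is $\ell(\mathbf a,\mathbf o)-\ell(\mathbf a',\mathbf o')$ plus a term bounded uniformly in $O$. It is thus an unbounded analytic function of $O$, and vanishes only on a null set. There are countably many pairs of histories. In the passive case, omit the actions. □

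The dec-tiger example in [17, Lemma 5.1] relies on a symmetry between the agents. It shows that the inductive proof for $Q_{\mathrm{BG}}$ does not carry over. Its two stage-one histories nevertheless have the same $Q^*$-value for listening, since exchanging the agents exchanges these histories and preserves the policy. We will find an obstruction that needs no symmetry.

### 3.2 Optimal decision rules forget

A *$k$-step rule* is a tuple $\beta$ of maps $\beta_i:\mathcal O_i^k\to\mathcal A_i$. Its value $V(b,\beta)=E_bR(s^k,\beta(\mathbf o^1,\dots,\mathbf o^k))$ is linear in the initial belief $b$. Fixing the first joint observation gives a $(k-1)$-step rule $\beta^{\mathbf o}$, and

$$V(b,\beta)=\sum_{\mathbf o}P(\mathbf o\mid b)\,V(b^{\mathbf o},\beta^{\mathbf o}).\tag{3.1}$$

**Lemma 3.2** *There is a convex function $v(R)$ such that, for all $b$ and $k$,*

$$\Big|\max_{k\text{-step }\beta}V(b,\beta)-v(R)\Big|\le2\|R\|_\infty\lambda^k .$$

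**Proof** The maximum lies between $\underline v_k=\max_\beta\min_sV(s,\beta)$ and $\overline v_k=\max_\beta\max_sV(s,\beta)$. Ignoring the first observation shows that $\underline v_k\ge\underline v_{k-1}$.

Every $(k-1)$-step rule has value at most $\underline v_{k-1}$ in some state, and $b^{\mathbf o}$ gives that state mass at least $c_0$. By (3.1),

$$\overline v_k\le\overline v_{k-1}-c_0(\overline v_{k-1}-\underline v_{k-1}).$$

So the intervals $[\underline v_k,\overline v_k]$ are nested and have length at most $2\|R\|_\infty\lambda^k$. Their common point $v(R)$ is the limit of the convex functions $\overline v_k(R)$. □

**Theorem 3.1** *Fix a passive $T$ and $O$. For almost every $R$ there is $C$ with the following property. For all $n\le t$, every $t$-step rule that is optimal for $b^0$ agrees, except with probability $C\lambda^{n/2}$, with a rule that uses only the last $n$ observations.*

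**Proof** By Alexandrov's theorem [7], a convex function has a second-order expansion almost everywhere. So for almost every $R$ there are $g$ and $C$ with

$$v(R+\Delta)\le v(R)+\langle g,\Delta\rangle+C\|\Delta\|_\infty^2\qquad(\|\Delta\|_\infty\le1).$$

Fix such an $R$ and write $v=v(R)$.

Suppose a $k$-step rule has $V(b,\beta)\ge v-C\lambda^k$. Let $\nu$ be the law of its final state and joint action. Lemma 3.2, applied to $R+\Delta$, gives $\langle\nu-g,\Delta\rangle\le C(\lambda^k+\|\Delta\|_\infty^2)$. Taking $\Delta=\lambda^{k/2}\operatorname{sign}(\nu-g)$ yields

$$\|\nu-g\|_1\le C\lambda^{k/2}.\tag{3.2}$$

Call a $k$-step rule *good* if $V(s,\beta)\ge v-C_1\lambda^k$ for all $s$, where $C_1$ is a large fixed constant. We claim that two good rules $\beta,\beta'$ that differ only for agent $i$ disagree with probability at most $C\lambda^{k/2}$, from any initial belief.

Fix $a\in\mathcal A_i$. Exchange the actions of $\beta_i$ and $\beta_i'$ on the histories where $\beta_i'=a$. This turns $\beta,\beta'$ into rules $\beta^+,\beta^-$ with the same sum of values. Since $V(b,\beta^-)\le v+C\lambda^k$, we have $V(b,\beta^+)\ge v-C\lambda^k$. Applying (3.2) to $\beta^+$ and to $\beta$ gives

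$$P(\beta_i'=a,\ \beta_i\ne a)=P(\beta_i^+=a)-P(\beta_i=a)\le C\lambda^{k/2}.$$

Summing over $a$ proves the claim.

Now let $\beta_{(t)}$ be the optimal rule and put $b_{(t)}=b^0$. Given $(b_{(k)},\beta_{(k)})$, choose $\mathbf o^*$ to maximize $V(b_{(k)}^{\mathbf o},\beta_{(k)}^{\mathbf o})$, and call the resulting pair $(b_{(k-1)},\beta_{(k-1)})$. By (3.1) the value never decreases in this process. Hence $V(b_{(k)},\beta_{(k)})\ge v-2\|R\|_\infty\lambda^k$ for all $k\le t$.

This value is an average of the numbers $V(s,\beta_{(k)}^{\mathbf o})$, with weights at least $c_0^2$. Each of these numbers is at most $v+2\|R\|_\infty\lambda^{k-1}$. So *all* the rules $\beta_{(k)}^{\mathbf o}$ are good, for a $C_1$ that depends only on $R$ and $c_0$.

For each agent $i$, apply the claim to the rules indexed by $\mathbf o^*$ and $(o_i,\mathbf o^*_{\ne i})$. It follows that $\beta_{(k)}^{\mathbf o}$ and $\beta_{(k-1)}$ disagree with probability at most $C\lambda^{k/2}$, for every $\mathbf o$ and every initial belief.

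Finally, apply each $\beta_{(k)}$ to the last $k$ of the $t$ observations. Consecutive rules then disagree with probability at most $C\lambda^{k/2}$. Summing over $n<k\le t$ shows that $\beta_{(n)}$ is the required rule. □

## 4 Infinite histories

### 4.1 The ambiguity rate

Run the process in stationarity, and let $\omega=(\omega_0,\omega_1,\dots)$ list the joint observations, most recent first. Its law $\mu$ is ergodic under the shift $\sigma$. Write $\omega^n=(\omega_0,\dots,\omega_{n-1})$, and $f_w=f_{w_0}\circ\dots\circ f_{w_{n-1}}$ for a word $w$. The stationary joint belief has log-odds

$$x(\omega)=\lim_nf_{\omega^n}(0).$$

The stationary private beliefs $y_i(\omega)$ are defined in the same way.

**Definition 4.1** The *ambiguity rate* is the conditional entropy $\delta=H(\omega_0\mid x)$.

**Lemma 4.1** *For all $n$, $H(\omega^n\mid x)=n\delta$. In particular, $\delta=0$ if and only if $x$ almost surely determines $\omega$.*

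**Proof** Given $\omega^k$, the beliefs $x$ and $x\circ\sigma^k$ determine each other. Given $x\circ\sigma^k$, the later observations $\omega^k$ are independent of $\omega_k$. So $H(\omega_k\mid x,\omega^k)=H(\omega_k\mid x\circ\sigma^k)=\delta$. Now use the chain rule. □

For every $\varepsilon>0$ there is a positive probability kernel $q(\mathbf o\mid\xi)$, continuous on $D$, with

$$E[-\log q(\omega_0\mid x)]\le\delta+\varepsilon.\tag{4.1}$$

To obtain it, mix the true conditional law with a little of the uniform law, and approximate in $L^1$ by continuous kernels with the same lower bound.

### 4.2 A lossy joint belief does not determine the private beliefs

The idea is to deform $O$ so that the joint belief update stays fixed while one private update moves.

We restrict $O$ to the open set of full measure on which, for every $i$:

- the matrix $O_i$ has rank $d$, and the vectors $\ell_i(o_i)$ are distinct;
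- in the unrestricted family, for each $o_i$ the vectors $O(o_i,\mathbf o_{\ne i}\mid\cdot)$ span $\mathbb R^d$.

**Lemma 4.2** *For each agent $i$ there is a smooth local flow $z\mapsto O^z$ on this set that fixes every $\ell(\mathbf o)$ and takes every $\ell_i(o_i)$ to $\ell_i(o_i)+ze_1$.*

**Proof** Choose $\eta$ with $\sum_{o_i}\eta(o_i)O_i(o_i\mid s)=-\mathbf 1[s=1]$ for all $s$. In the unrestricted family, choose $\chi$ such that, for all $o_i$ and $s$,

$$\sum_{\mathbf o_{\ne i}}\chi(\mathbf o)O(\mathbf o\mid s)=\big(\eta(o_i)+\mathbf 1[s=1]\big)O_i(o_i\mid s).\tag{4.2}$$

By the rank conditions, the least-norm solutions exist and are smooth in $O$.

Consider the vector field $\dot O(\mathbf o\mid s)=\chi(\mathbf o)O(\mathbf o\mid s)$. Summing (4.2) over $o_i$ shows that it preserves total probability. It fixes $\ell(\mathbf o)$ because $\chi$ does not depend on $s$. By (4.2), $\dot\ell_i(o_i)=e_1$.

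In the conditionally independent family, take another agent $i'$ and the least-norm $\zeta$ with $\sum_{o_{i'}}\zeta(o_{i'})O_{i'}(o_{i'}\mid s)=\mathbf 1[s=1]$. Set

$$\dot O_i=(\eta+\mathbf 1[s=1])O_i,\qquad\dot O_{i'}=(\zeta-\mathbf 1[s=1])O_{i'}.$$

Both factors stay stochastic. Their product moves as above, with $\chi(\mathbf o)=\eta(o_i)+\zeta(o_{i'})$. □

Let $y_i^z$ be the private belief computed with the maps $\varphi+\ell_i(o_i)+ze_1$. The next lemma is proved in Appendix A.

**Lemma 4.3** *Fix $O$, $i$, an integer $j$ and a compact interval $I$. There are $C,\alpha>0$ such that, whenever the observations of agent $i$ in $\omega^j$ and $\omega'^j$ differ,*

$$\operatorname{Leb}\{z\in I:\|y_i^z(\omega)-y_i^z(\omega')\|\le r\}\le Cr^\alpha\qquad(r>0).$$

**Theorem 4.1** *For almost every $O$ with $\delta>0$, some private belief $y_i$ is not almost surely equal to a function of $x$.*

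**Proof** For integers $K,n\ge1$, let $Z$ be the cell containing $f_{\omega^{Kn}}(0)$ in a cubic grid with cells of diameter $\tau^{Kn}$. Draw $Z$, and then draw $\omega,\omega'$ independently from $\mu(\cdot\mid Z)$. Define

$$p_n^{i,j,K}(O)=P\big(\omega^j,\omega'^j\text{ differ for agent }i,\ \ \|y_i(\omega)-y_i(\omega')\|\le\tau^n\big).$$

We show that this probability decays exponentially for almost every $O$, and that such decay is impossible when the conclusion fails.

*Step 1: exponential decay.* Follow the flow of Lemma 4.2 for $z$ in a compact interval $I$. The maps $f_{\mathbf o}$ do not change, so $Z$ is a fixed function of the word $\omega^{Kn}$. The pair of words has law

$$\rho_z(w,w')=\frac{\mu_z(w)\,\mu_z(w')}{\mu_z(Z=Z(w))}\,\mathbf 1[Z(w)=Z(w')].$$

We have $\mu_z(w)\le e^{CKn|z-z'|}\mu_{z'}(w)$. Divide $I$ into $n$ equal intervals. On each of them $\rho_z\le C\rho_{z_0}$, where $z_0$ is the midpoint.

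Replacing everything after the first $Kn$ letters by a fixed tail changes $y_i^z$ by at most $C\tau^n$. Apply Lemma 4.3 to each pair of words extended in this way, and average with $\rho_{z_0}$. This gives

$$\int_Ip_n^{i,j,K}(O^z)\,dz\le Cn\tau^{\alpha n}.$$

Hence $\sum_n\tau^{-\alpha n/2}p_n^{i,j,K}(O^z)$ is finite for almost every $z\in I$. The Borel set on which exponential decay fails thus meets every orbit in a null set of times. By Fubini's theorem in flow coordinates, it is null. We discard these sets for all $i,j,K$.

*Step 2: an entropy estimate.* Suppose that $\delta>0$ and that all $y_i$ are functions of $x$. Choose $K$ with $B\tau^K<1$. Let $Y$ list the cells of $y_1,\dots,y_m$ in a grid with cells of diameter $\tau^n$. By contraction, $Z$ has boundedly many possible values given $x$, and so does $Y$ given $\omega^n$. Thus

$$H(Z\mid x)\le C_0,\qquad H(Y\mid\omega^n)\le C_0$$

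for a constant $C_0$. Since $Y$ is a function of $x$, Lemma 4.1 gives, for all $k$,

$$H(\omega^k\mid Y,Z)\ge H(\omega^k\mid x,Z)\ge k\delta-C_0.\tag{4.3}$$

For $k<n$, the pair $(Z,\omega^k)$ determines $x\circ\sigma^k$ to within $C(B\tau^K)^n$. Insert such an estimate into the kernel $q$ of (4.1). Cross-entropy bounds entropy from above and $\log q$ is uniformly continuous, so $H(\omega_k\mid Z,\omega^k)\le\delta+2\varepsilon$ for all $k<n$ once $n$ is large. Therefore $H(\omega^n\mid Z)\le n\delta+o(n)$. Together with (4.3),

$$H(Y\mid Z)\le H(Y\mid\omega^n)+H(\omega^n\mid Z)-H(\omega^n\mid Y,Z)=o(n).\tag{4.4}$$

*Step 3: the contradiction.* Fix $j$ with $j\delta-C_0\ge1$, and put

$$U=1-\sum_wP(\omega^j=w\mid Y,Z)^2.$$

By compactness, every distribution $p$ on $\mathcal O^j$ has entropy at most $\frac12+C(1-\sum_wp(w)^2)$. So (4.3) gives $EU\ge c_1>0$, with $c_1$ independent of $n$.

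By (4.4) and Markov's inequality, $P(Y\mid Z)\ge e^{-o(n)}$ outside an event of probability $c_1/2$. Since $0\le U\le1$,

$$\sum_ip_n^{i,j,K}\ge P\big(Y(\omega)=Y(\omega'),\ \omega^j\ne\omega'^j\big)=E\big[P(Y\mid Z)\,U\big]\ge\tfrac12c_1e^{-o(n)}.$$

This contradicts Step 1. □

Some exceptional $O$ must be excluded. If all agents but one observe independent noise, then $\delta>0$, yet every private belief is a function of $x$.

### 4.3 An explicit criterion

Let $\bar H$ be the entropy rate of the joint observations, and define

$$\kappa=(d+1)\bar H+\log|\det T|+\sum_{\mathbf o}\mu(\mathbf o)\sum_s\log O(\mathbf o\mid s).\tag{4.5}$$

**Theorem 4.2** *For every $O$ we have $\delta\ge\kappa$. If $\tau<1/3$, then $\delta=0$ for almost every $O$ with $\kappa<0$.*

**Proof** The derivative of $\varphi$ is induced, modulo constant vectors, by the stochastic matrix with entries $b(s)T(s,s')/(bT)(s')$. Its absolute determinant is therefore

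$$J=|\det T|\prod_s\frac{b(s)}{(bT)(s)}.$$

Take logarithms in Bayes' rule $b^{\mathbf o}(s)=(bT)(s)O(\mathbf o\mid s)/P(\mathbf o\mid b)$, sum over $s$, and take stationary expectations. Since $\bar H=-E\log P(\mathbf o\mid b)$, this gives $\kappa=\bar H+E\log J$.

Write $J_w$ for the absolute Jacobian determinant of $f_w$. The ergodic theorem, the Shannon–McMillan–Breiman theorem and contraction give

$$\frac1n\log\frac{J_{\omega^n}(\xi)}{\mu(\omega^n)}\longrightarrow\kappa\tag{4.6}$$

almost surely, uniformly for $\xi$ in any ball.

*The inequality.* With $q$ as in (4.1), let $q_w(\xi)=\prod_{k<n}q(w_k\mid f_{w_k\dots w_{n-1}}(\xi))$. Almost surely, $\frac1n\log q_{\omega^n}$ converges uniformly on $D$ to a limit that is at least $-\delta-\varepsilon$.

Starting from a point $\xi'\in D$, repeatedly draw a letter from $q$ and undo its update, stopping if there is no preimage in $D$. If $\xi'\in f_w(D)$, this produces $w$ with probability $q_w(f_w^{-1}\xi')$. These probabilities sum to at most one over the words of length $n$. By a change of variables and (4.6), for large $n$,

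$$\operatorname{vol}D\ge\sum_{|w|=n}\int_Dq_wJ_w\ge\tfrac12\operatorname{vol}(D)\,e^{n(\kappa-\delta-2\varepsilon)}.$$

Hence $\delta\ge\kappa$.

*The converse.* Fix a rational $\varepsilon>0$, an agent $i$ and an observation $o_i^*$. Let $D$ and $D'$ be the balls of integer radii $r$ and $r+1$, with $B$ valid on $D'$. Consider those $O$ for which the closed images of all $f_{\mathbf o}$ lie in the interior of $D$.

Call a word $w$ of length $n$ *thin* if $J_w\le e^{-\varepsilon n}\mu(w)$ on $D'$. Let $e_n(O)$ be the probability that $\omega_{0,i}=o_i^*$ and $x(\omega)\in f_w(D)$ for some thin $w$ of length $n$ with $w_{0,i}\ne o_i^*$. We claim that $e_n\to0$ for almost every $O$.

For $u\in\mathbb R^{d-1}$, with $u_d=0$, multiply $O(\mathbf o\mid s)$ by $\exp(u_s\mathbf 1[o_i=o_i^*])$ and renormalize. This defines a smooth group action $O\mapsto O_u$ on either family. The $u$-derivative of $\ell_u(\mathbf o)$ is diagonal, with entries all in $[0,1]$ or all in $[-1,0]$, so it has norm at most one. Compositions of updates are therefore $1/(1-\tau)$-Lipschitz in $u$.

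Choose $K$ with $B\tau^K<1$. Let $\tilde\omega$ be $\omega^{Kn}$ followed by a fixed constant tail. The set $f_w(D')$ contains the open $B^{-n}$-neighbourhood of $f_w(D)$. So for large $n$, $x(\omega)\in f_w(D)$ implies $x(\tilde\omega)\in f_w(D')$.

Take a neighbourhood $N$ of $u=0$ so small that the same balls can be used throughout $N$, and that $\mu_u\le e^{\varepsilon n/4}\mu_0$ on words of length at most $Kn$. For $\omega_{0,i}=o_i^*\ne w_{0,i}$ we can write

$$x_u(\tilde\omega)-f_{w,u}(\xi)=u+\Psi(u,\xi).$$

Here $\Psi$ is smooth, and Lipschitz in $u$ with constant $2\tau/(1-\tau)<1$. The expression therefore has a unique zero $u(\xi)$. By the implicit function theorem, $\xi\mapsto u(\xi)$ has absolute Jacobian determinant at most $CJ_{w,u(\xi)}(\xi)$.

By the area formula [7], the set of $u\in N$ for which $w$ is thin and $x_u(\tilde\omega)\in f_{w,u}(D')$ has measure at most $Ce^{-3\varepsilon n/4}\mu_0(w)$. Summing over $w$ and averaging over $\omega^{Kn}$ gives

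$$\int_Ne_n(O_u)\,du\le Ce^{-\varepsilon n/2}.$$

These bounds are summable, so Fubini's theorem proves the claim, simultaneously for the countably many choices of $\varepsilon,i,o_i^*,r$.

Now suppose $\kappa<-\varepsilon$, and draw $\omega,\omega'$ independently given $x$. Then $x(\omega)\in f_{\omega'^n}(D)$, and by (4.6) the word $\omega'^n$ is thin with probability tending to one. So $P(\omega_0\ne\omega_0')\le\sum_{i,o_i^*}e_n+o(1)\to0$. This means that $\delta=0$. □

## 5 The optimal value function Q\*

**Theorem 5.1** *Consider passive Dec-POMDPs as in Definition 2.1. For almost every $O$ the following holds, whichever optimal policies are used to define $Q^*$.*

1. *If $\delta=0$, then for almost every $R$ and every $\varepsilon>0$, the steepness $L_h(\varepsilon)$ is bounded uniformly in $h\le\infty$ and in $\gamma$.*
2. *If $\delta>0$, there is a set of reward functions of positive measure with the following property. For each $R$ in it and each $\gamma$, there are $\varepsilon,c>0$ with*
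$$L_h(\varepsilon)\ge c\,\tau^{-h}\quad\text{for all large finite }h.$$
*For each such $R$ and all but countably many $\gamma<1$, also $L_\infty(\varepsilon)=\infty$ for some $\varepsilon>0$.*

**Proof** *Part 1.* Take $R$ as in Theorem 3.1. The term $G_k$ of (2.1) is the value of a $k$-step rule at $b^t$. By Lemma 3.2, $G_k\le v+C\lambda^k$ always, and $EG_k\ge v-C\lambda^k$. Hence

$$E|G_k-v|\le C\lambda^k.\tag{5.1}$$

Fix $n$, let $t\ge n$, and let $W$ be the last $n$ joint observations at stage $t$. For $k>n$, replace $G_k$ by $v$. For $k\le n$, use Theorem 3.1 to replace the rule of stage $t+k$ by one that reads only the last $n+k$ observations. With mean error at most $C\lambda^{n/2}$, this replaces $Q^*$ by

$$R(b^t,\mathbf a)+\text{constant}+b^t\cdot\alpha_W,\qquad\|\alpha_W\|_\infty\le n\|R\|_\infty.$$

Choose $n$ so that this error is below $\varepsilon/2$.

By Lemma 4.1, each indicator $\mathbf 1[\omega^n=w]$ is a function of the stationary joint belief. It can therefore be approximated in mean, as closely as we wish, by a Lipschitz function $\psi_w$ of that belief. By (P2) and (P3), we can choose these functions and $t_0\geq n$ so that

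$$n\|R\|_\infty\sum_wE\big|\psi_w(b^t)-\mathbf 1[W=w]\big|\le\varepsilon/2\qquad(t\ge t_0).$$

For $t\geq t_0$, the function

$$F_t(b,\mathbf a)=R(b,\mathbf a)+\text{constant}+\sum_w\psi_w(b)\,b\cdot\alpha_w$$

has error at most $\varepsilon$. Its Lipschitz constant is bounded independently of $t$, $h$ and $\gamma$.

At each stage $t<t_0$, the finitely many histories have distinct beliefs by Lemma 3.1. Each has probability at least $c_0^{t_0}$, so (5.1) bounds the differences between their $Q^*$-values uniformly in $h$ and $\gamma$. Exact interpolation thus has a bounded Lipschitz constant as well.

*Part 2.* Write $b$ and $b_i$ for the stationary joint and private beliefs, as row vectors. By Theorem 4.1, choose $i$ such that $b_i$ is not a function of $b$. For $o\in\mathcal O_i$ and $r\in\mathbb R^d$, put

$$M_o=T\operatorname{diag}O_i(o\mid\cdot),\qquad\Gamma_r(b,b_i)=\sum_o(bM_or)\,\mathbf 1[b_iM_or>0].$$

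We claim that if $b_i\ne b_i'$, then $\Gamma_r(b,b_i)\ne\Gamma_r(b,b_i')$ on a nonempty open set of $r$. The log-odds of the vectors $b_iM_o$ are distinct, and those of the vectors $b_i'M_o$ form a nonzero translate of this finite set. So some hyperplane $\{r:b_iM_or=0\}$ differs from all the others in both lists. Crossing this hyperplane alone changes $\Gamma_r(b,b_i)-\Gamma_r(b,b_i')$ by the nonzero linear function $bM_or$. The difference cannot vanish identically on both sides, which proves the claim.

Draw $b_i,b_i'$ independently given $b$. They differ with positive probability. By the claim and Fubini's theorem, there is a set of $r$ of positive measure for which

$$e(r):=\inf_FE|\Gamma_r(b,b_i)-F(b)|\ge\tfrac12E|\Gamma_r(b,b_i)-\Gamma_r(b,b_i')|>0,$$

where the infimum is over measurable $F$. After removing a null set of $r$, we also have $P(b_iM_wr=0)=0$ for every finite product $M_w$ of the matrices $M_o$.

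Fix joint actions $\mathbf a^0,\mathbf a^1$ that differ only for agent $i$. Consider the reward functions for which $R(\cdot,\mathbf a^1)-R(\cdot,\mathbf a^0)$ is such an $r$, and every other joint action is worse than both in every state. They form a set of positive measure.

An optimal policy then uses only $\mathbf a^0$ and $\mathbf a^1$, and agent $i$ chooses between them by the sign of $b_i^t\cdot r$. Apart from ties, at stage $t=h-2$,

$$Q^*(\vec\theta^t,\mathbf a)=R(b^t,\mathbf a)+\gamma R(b^tT,\mathbf a^0)+\gamma\Gamma_r(b^t,b_i^t).$$

Suppose this is approximated within $\varepsilon$ by an $L$-Lipschitz function. By (P2) we may pass to stationary observations at the cost of a constant factor. By (P3), $(b^t,b_i^t)$ is then within $C\tau^t$ of the stationary pair. The hyperplanes carry no stationary mass, so ties and changes of sign have probability $o(1)$. Thus

$$\gamma e(r)\le C\varepsilon+C(L+1)\tau^t+o(1).\tag{5.2}$$

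For small $\varepsilon$ and large $h$, this forces $L\ge c\tau^{-h}$.

For $h=\infty$, the term $\gamma\Gamma_r$ is replaced by $\sum_{k\ge1}\gamma^k\Gamma_{r,k}$. Here $\Gamma_{r,k}$ is defined like $\Gamma_r$, using products of $k$ matrices, and $|\Gamma_{r,k}|\le\|r\|_\infty$. The $L^1$-valued power series

$$\sum_{k\ge1}\gamma^k\big(\Gamma_{r,k}-E[\Gamma_{r,k}\mid b]\big)$$

has a nonzero first coefficient, so it has at most countably many zeros in $(0,1)$. For every other $\gamma$, the argument for (5.2) applies with a positive left side. Letting $t\to\infty$ excludes every finite $L$ when $\varepsilon$ is small. □

**Corollary 5.1** *For almost every $O$, case 2 holds if $\kappa>0$, and case 1 holds if $\kappa<0$ and $\tau<1/3$.*

**Proof** Combine Theorems 4.2 and 5.1. □

Both cases occur on open sets, up to null sets. For any $T$, sufficiently informative observations can place the vectors $\ell(\mathbf o)$ further apart than the diameter of the image of $\varphi$. The belief then reveals the last observation, so $\delta=0$.

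At the other extreme, as $O$ approaches the uniform distribution, (4.5) gives

$$\kappa\longrightarrow\log\big(|\mathcal O|\,|\det T|\big).$$

For the moving tiger of the introduction, $|\mathcal O|=4$ and $\tau=\det T=1-2\varrho$. This gives the threshold $\varrho=3/8$.

In a passive problem, the future term in (2.1) does not depend on the current action, but the obstruction can also affect comparisons between actions. Shift all rewards to be positive, and give one agent an extra action that ends the process with reward zero. This action is never optimal. The difference between the values of continuing and stopping is then the $Q^*$ of the passive problem, so it obeys the lower bound of case 2.

We have not proved a dichotomy for general action-dependent dynamics, or for agents with fewer observations than states. Within Definition 2.1, Theorem 5.1 holds for every $T$. The explicit test of Corollary 5.1 does not decide $\kappa=0$, or $\kappa<0$ with $\tau\ge1/3$.

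## A Sub-proof of Lemma 4.3

We extend the filter to complex parameters, as in [10], and then use a compactness argument of the kind used for analytic families in [11].

**Proof** Choose a closed real ball $D_1$ about $0$ containing the images of all maps $\varphi+\ell_i(o_i)+ze_1$ with $z\in I$. Extend the norm to complex vectors by

$$\|\xi+\mathrm i\xi'\|=\max_\vartheta\|\xi\cos\vartheta+\xi'\sin\vartheta\|.$$

This preserves the operator norms of real matrices. Fix $\tau'\in(\tau,1)$. For small $\eta>0$, the map $\varphi$ is then holomorphic and $\tau'$-Lipschitz on the complex $\eta$-neighbourhood of $D_1$.

If $z$ is within $(1-\tau')\eta$ of $I$, every update maps this neighbourhood into itself, and the compositions converge uniformly. So $y_i^z(\omega)$ is holomorphic in $z$ and continuous in $\omega$, uniformly in $z$. By Cauchy's estimates, each $z$-derivative is bounded and jointly continuous for $z\in I$. Since $I$ was arbitrary, the function

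$$\Delta(z)=y_i^z(\omega)-y_i^z(\omega')$$

is real analytic on all of $\mathbb R$.

Next, $\Delta$ is not identically zero. The updates are injective, so it suffices to check this when $\omega_{0,i}\ne\omega'_{0,i}$. As $z\to+\infty$, both preceding beliefs converge to the point mass at state $1$. Hence

$$\Delta(z)\to\ell_i(\omega_{0,i})-\ell_i(\omega'_{0,i})\ne0.$$

Thus, at each admissible triple $(\omega,\omega',z)$ with $z\in I$, some derivative of some coordinate of $\Delta$ is nonzero. These triples form a compact set. So there are $k\ge1$ and $c>0$ such that, at every triple, one such derivative of order at most $k$ has absolute value at least $2c$.

The derivatives up to order $k+1$ are uniformly bounded. We can therefore divide $I$ into a bounded number of intervals, on each of which one coordinate $g$ of $\Delta$ satisfies $|g^{(l)}|\ge c$ for some $0\le l\le k$.

If $l=0$, the set $\{|g|\le r\}$ in that interval is empty for $r<c$. If $l\ge1$, the one-dimensional sublevel estimate [5] bounds its measure by $C_l(r/c)^{1/l}$. Summing over the intervals proves the lemma with $\alpha=1/k$. □
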